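# The Price of Updating Sets of Probabilities Without Knowing the Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who is uncertain about $(X,Y)$, and describes her uncertainty by a set $\mathcal P$ of distributions, observes $X$, updates $\mathcal P$, and takes the minimax action for the updated set. We ask how close she can come to the a priori minimax loss if her update rule must be fixed before the loss function is known. Suppose that $X$ and $Y$ take $n\ge2$ and $m\ge2$ values and that losses are nonnegative. We show that the best factor that can be guaranteed for all $\mathcal P$ and all losses is $\Theta(\sqrt{n\min(n,m)})$. It is $\Theta(n)$ if the update may use only the probabilities of pairs that agree with the observation, $\Theta(m\sqrt n)$ if the update must be a single distribution, and $\Theta(nm)$ if the agent must select one prior from the convex hull of $\mathcal P$ and condition it. For calibrated rules it is unbounded. We also rule out additive guarantees that are independent of $n$ and $m$. For every $\epsilon>0$ there is a set $\mathcal P$, on large enough finite spaces, such that every update rule has worst-case expected loss at least $1-\epsilon$ for some $[0,1]$-valued loss function whose minimax loss is at most $\epsilon$.

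## 1 INTRODUCTION

A doctor who sees a test result can revise her beliefs about the disease before she knows which treatments will be available. If her beliefs are given by one probability distribution, this costs her nothing. Whatever the loss function turns out to be, the best action for the conditional distribution is the one she would have planned to take.

For a set $\mathcal P$ of distributions, matters are different. Grünwald and Halpern [2008] (GH below) study a game in which a bookie picks a distribution in $\mathcal P$, after which the agent observes $X$ and takes an action whose loss depends on $Y$. The agent's equilibrium strategy is the *a priori minimax* decision rule. GH show that this rule need not arise from conditioning $\mathcal P$ on the observation, or on any partition of the observations. It is a best response to a single distribution $\Pr^*$ in the convex hull of $\mathcal P$, but $\Pr^*$ depends on the loss function. A *probability update rule*, as GH define it, sees only $\mathcal P$ and the observation.

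So how much must be lost by updating first and learning the loss function afterwards? We define the *price* of an update rule to be the largest factor by which its worst-case expected loss can exceed the a priori minimax loss, over all nonnegative loss functions. Ordinary conditioning has unbounded price even when $X$ and $Y$ are binary (Example 2.2), and it is not evident that any rule does better.

We determine the best possible price up to a constant factor. If $X$ takes $n\ge2$ values and $Y$ takes $m\ge2$ values, then in the worst case over $\mathcal P$ it is of order
$$\sqrt{n\min(n,m)}.$$
The rule that achieves this conditions suitably chosen mixtures of the distributions in $\mathcal P$. The matching lower bound applies to every way of assigning sets of distributions to observations.

We then ask what some familiar requirements on updating cost. Call a rule *local* if, like conditioning, it looks only at the probabilities of pairs $(x,y)$ for the $x$ that was observed. Local rules can achieve order $n$ and no better. Rules that return a single distribution can achieve order $m\sqrt n$ and no better. Thus, for $m\le n$, returning a set improves the guarantee by a factor of order $\sqrt m$, even though a single distribution suffices for each fixed loss function. Choosing one prior in advance, the loss-independent version of $\Pr^*$, costs order $nm$. Calibration in the sense of GH is incompatible with any finite guarantee. Finally, measuring the shortfall by a difference does not help: for losses in $[0,1]$ and large spaces, every rule can be off by nearly $1$.

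Most earlier work asks when nothing at all is lost. Conditioning is adequate for *rectangular* sets [Epstein and Schneider 2003; Grünwald and Halpern 2011]. Hanany and Klibanoff [2007] obtain dynamic consistency for general sets by letting the update depend on the decision problem, while Lim and Park [2026] obtain it by changing the a priori criterion. Van Ommen, Koolen, Feenstra, and Grünwald [2016] find updates that are optimal for a whole class of losses in certain generalizations of the Monty Hall problem. The closest quantitative work that we know of is by Iancu, Petrik, and Subramanian [2015]. They study the multiplicative factor between a given risk measure and a time-consistent one, and identify the tightest time-consistent upper approximation. The aim of serving all losses with one prediction is shared by *omniprediction* [Gopalan et al. 2022], where the benchmark is a class of hypotheses under a single distribution. We are not aware of earlier bounds, upper or lower, on the best price of an update rule in terms of $n$ and $m$.

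## 2 NOTATION AND DEFINITIONS

**Preliminaries:** The *observation* $X$ and the *outcome* $Y$ range over finite sets $\mathcal X$ and $\mathcal Y$, of sizes $n$ and $m$. We write $\Delta(S)$ for the distributions on $S$, and $\mathcal P$ for a nonempty closed subset of $\Delta(\mathcal X\times\mathcal Y)$. For a function $z$ on $\mathcal X\times\mathcal Y$, let $z_x=z(x,\cdot)$ and
$$\overline E[z]=\max_{\Pr\in\mathcal P}E_{\Pr}[z].$$
The *slice* of $\mathcal P$ at $x$ is the set of vectors $\mathcal P[x]=\{\Pr(x,\cdot):\Pr\in\mathcal P\}$. An observation $x$ is *possible* if $\mathcal P[x]\ne\{0\}$. For a nonnegative vector $u$, let $|u|$ be the sum of its entries. Inequalities between vectors hold coordinatewise. We write $e_y$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S$, and $[N]$ for $\{1,\dots,N\}$.

**Loss Functions and Decision Rules:** A loss function is a map $L:\mathcal Y\times\mathcal A\to[0,\infty)$, where $\mathcal A$ is any finite set of actions. A randomized action $\alpha\in\Delta(\mathcal A)$ has loss vector $L_\alpha=\sum_a\alpha(a)L(\cdot,a)$. A decision rule is a map $\delta:\mathcal X\to\Delta(\mathcal A)$, and $L_\delta(x,y)=L_{\delta(x)}(y)$. The *a priori minimax loss* is
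$$V(L)=\min_\delta\overline E[L_\delta].$$

**Update Rules:** An update rule $\Pi$ assigns to each $\mathcal P$ and $x$ a nonempty closed set $\Pi(\mathcal P,x)\subseteq\Delta(\mathcal Y)$. (GH let it return joint distributions, but only their marginals on $\mathcal Y$ affect decisions.) When $\Pi$ and $\mathcal P$ are understood, we write
$$h_x(\ell)=\max_{q\in\Pi(\mathcal P,x)}q\cdot\ell .$$
A decision rule $\delta$ is *based on* $\Pi$ if, for each $x$, $\delta(x)$ minimizes $h_x(L_\alpha)$ over $\alpha\in\Delta(\mathcal A)$. What $\Pi$ does at impossible observations is irrelevant; the rules that we construct return a fixed point mass there.

**Definition 2.1:** The *price* $\rho(\Pi,\mathcal P)$ is the least $\rho\in[1,\infty]$ such that
$$\overline E[L_\delta]\le\rho\,V(L)$$
for all loss functions $L$ and all $\delta$ based on $\Pi$; it is $\infty$ if no finite $\rho$ works. The price of $\Pi$ is $\rho(\Pi)=\sup_{\mathcal P}\rho(\Pi,\mathcal P)$. ∎

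Adding a constant to $L$ changes no decision, so for losses of either sign the price bounds the ratio of the excesses over $\min L$. The definition breaks ties against the agent, but all of our lower bounds hold even if ties are broken in her favor.

**Example 2.2:** Let $\mathcal X=\mathcal Y=\{0,1\}$ and $0<\epsilon<1/3$. Let $\mathcal P_\epsilon=\{\Pr_0,\Pr_1\}$, where under $\Pr_y$ we have $Y=y$ with certainty and $X=y$ with probability $1-\epsilon$. The agent must guess $Y$, and loses $1$ if she is wrong. Guessing the observed value has expected loss $\epsilon$. But conditioning on either observation leaves both point masses on $\mathcal Y$, so an agent who conditions will toss a fair coin and lose $1/2$. Conditioning therefore has price at least $1/(2\epsilon)$. This is a version of the well-known failure to learn from a vacuous prior [Walley 1991]. ∎

## 3 THE PRICE OF UPDATING

**Theorem 3.1:** *Let $n,m\ge2$.*

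*(a) There is an update rule $\Pi$ with $\rho(\Pi)\le2\sqrt{n\min(n,m)}$. For each possible $x$, every member of $\Pi(\mathcal P,x)$ is the conditional distribution of $Y$ given $X=x$ under some mixture of distributions in $\mathcal P$.*

*(b) There is a finite set $\mathcal P$ such that every update rule $\Pi$ has $\rho(\Pi,\mathcal P)\ge\frac1{600}\sqrt{n\min(n,m)}$.*

The proofs of this and the later results are in the appendix. Here we describe the rule and the idea of the lower bound.

Conditioning fails in Example 2.2 because it rescales a vector of mass $\epsilon$ to have mass $1$. The following operation instead supplies the missing mass from a vector that has more of it.

**Definition 3.2:** Let $D\neq\{0\}$ be a nonempty compact set of nonnegative vectors on $\mathcal Y$. Let $v$ be the lexicographically first member of $D$ with largest mass $M=|v|$. The *completion* of $D$ is the set of distributions
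$$\widehat D=\Big\{\frac uM+\Big(1-\frac{|u|}M\Big)\frac vM:u\in D\Big\}.\qquad∎$$

Write $\sigma_D(\ell)=\max_{u\in D}u\cdot\ell$. Since $0\le(1-|u|/M)\,v\cdot\ell\le\sigma_D(\ell)$ for $\ell\ge0$, we have
$$\sigma_D(\ell)\le M\sigma_{\widehat D}(\ell)\le2\sigma_D(\ell)\qquad\text{for all }\ell\ge0.\tag{1}$$

When $m\ge n$, the rule of Theorem 3.1(a) simply completes the slice $\mathcal P[x]$. In Example 2.2, after observing $X=0$, it gives $Y=1$ probability $0$ or $\epsilon/(1-\epsilon)$, and the agent guesses $0$.

When $m<n$, the rule first chooses distributions $\Pr_i\in\mathcal P$ and weights $\pi_i>0$ summing to $1$ so as to maximize the product of the numbers
$$w(x,y)=\sum_i\pi_i{\Pr}_i(x,y)^2.\tag{2}$$
The product is over the pairs that have positive probability under some member of $\mathcal P$. On observing $x$, the rule returns the completion of
$$D_x=\Big\{\sum_i\pi_it_i{\Pr}_i(x,\cdot):t_i\ge0,\ \sum_i\pi_it_i^2\le1\Big\}.\tag{3}$$
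The point of this choice is that $\overline E$ is then approximated by a Euclidean norm, whose square is a sum over observations and can be minimized one observation at a time. The optimization is the diagonal case of the one behind John's [1948] ellipsoid and optimal experimental design [Kiefer and Wolfowitz 1960]. Goemans et al. [2009] use axis-aligned ellipsoids in a similar way to approximate set functions.

To see why the square root is needed when $m=2$, think of the observations as the edges of a complete bipartite graph with about $\sqrt n$ vertices on each side, and of the vertices as the distributions in $\mathcal P$. On observing an edge, the agent must charge a loss to one of its endpoints. Her update rule commits her to a preferred endpoint, so some vertex is preferred by order $\sqrt n$ edges. The bookie attaches losses to just those edges. The agent piles them on one vertex, when she could have spread them out. Square-root ratios arise for similar reasons in universal set cover [Jia et al. 2005].

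The difficulty is that the bookie cannot attach a loss to an observation, since $L$ depends only on the outcome and the action. We get around this by giving each observation its own scale of odds. A single loss function can then pose a different question at each observation (Lemma A.2).

If $\mathcal P$ is small, a much simpler rule is already of optimal order.

**Proposition 3.3:** *For finite $\mathcal P$, conditioning the uniform mixture of $\mathcal P$ has price at most $|\mathcal P|$. For all integers $n,m,K\ge2$, there is a set $\mathcal P$ with at most $K$ members on which every update rule has price at least $\frac1{600}\min\{K,\sqrt{n\min(n,m)}\}$.*

## 4 LOCAL, PRECISE, AND CALIBRATED UPDATING

We now consider what happens if the update rule is required to share some of the properties of ordinary Bayesian updating.

**Definition 4.1:** An update rule $\Pi$ is

- *local* if $\Pi(\mathcal P,x)=\Pi(\mathcal P',x)$ whenever $\mathcal P[x]=\mathcal P'[x]$;
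- *precise* if $\Pi(\mathcal P,x)$ is always a singleton;
- a *single-prior rule* if, for each $\mathcal P$, there is a distribution $\Pr^*$ in the convex hull of $\mathcal P$ such that $\Pi(\mathcal P,x)=\{\Pr^*(Y=\cdot\mid X=x)\}$ whenever $\Pr^*(X=x)>0$. ∎

Locality is a form of the likelihood principle. It says that the way probability is distributed over observations that did not occur should not matter.

**Theorem 4.2:** *Let $n,m\ge2$. Each class below contains a rule whose price is at most the upper bound shown, and every rule in the class has price at least the lower bound shown.*

| Class | Lower bound | Upper bound |
|---|---|---|
| (a) local | $n/24$ | $2n$ |
| (b) precise | $m\sqrt n/600$ | $m\sqrt n$ |
| (c) local and precise | $nm/72$ | $nm$ |
| (d) single-prior | $nm/72$ | $nm$ |

Comparing with Theorem 3.1, we see that for $m\le n$ locality costs a factor of order $\sqrt{n/m}$ and precision costs a factor of order $\sqrt m$. Parts (b) and (d) show that, even for a precise rule, it helps to condition different mixtures at different observations.

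Part (a) bears on a rule from the literature. For $\beta\in[0,1]$, the *relative maximum likelihood* rule of Cheng [2022] returns the normalizations of the nonzero vectors $\beta v+(1-\beta)u$, where $u,v\in\mathcal P[x]$ and $v$ has largest mass. This rule is local. It is conditioning when $\beta=0$, and maximum likelihood updating [Gilboa and Schmeidler 1993] when $\beta=1$.

**Proposition 4.3:** *For $0<\beta<1$, relative maximum likelihood updating has price at most $n/(\beta(1-\beta))$.*

So for each fixed $\beta\in(0,1)$, Cheng's rule is within a constant factor of the best local rule. Our completion operation is a close relative of it, and of the likelihood weighting of Halpern and Leung [2012].

We turn to calibration. For a set $\mathcal R$ of distributions on $\mathcal Y$, let $\mathcal X_{\mathcal R}=\{x:\Pi(\mathcal P,x)=\mathcal R\}$. Following GH, $\Pi$ is *calibrated* if, for all $\mathcal P$, all $\mathcal R$, and all $\Pr\in\mathcal P$ with $\Pr(X\in\mathcal X_{\mathcal R})>0$, the distribution of $Y$ given $X\in\mathcal X_{\mathcal R}$ under $\Pr$ belongs to $\mathcal R$. GH observe that calibration can conflict with minimax optimality. In fact it conflicts with every approximation to it.

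**Proposition 4.4:** *If $n,m\ge2$, then every calibrated update rule has $\rho(\Pi)=\infty$.*

## 5 BOUNDED LOSSES

The lower bounds in Theorems 3.1 and 4.2 use probabilities and losses of widely different magnitudes. One might hope that, for losses in $[0,1]$, some update rule always comes within a modest additive constant of the minimax loss. We now show that no constant smaller than $1$ will do.

For integers $n$ and $k$, let $\mathcal X=[n]$ and $\mathcal Y=[n]\times[k]$. Let $\mathcal U_{n,k}=\{\Pr_1,\dots,\Pr_k\}$, where under $\Pr_j$ the observation $X$ is uniform and $Y=(X,j)$. The distribution of $X$ is known exactly, and $X$ carries no information about $j$.

**Theorem 5.1:** *For every $\epsilon>0$ there are $n$ and $k$ such that the following holds for $\mathcal P=\mathcal U_{n,k}$. For every update rule $\Pi$, there is a loss function $L$ with values in $[0,1]$ such that $V(L)\le\epsilon$, while $\overline E[L_\delta]\ge1-\epsilon$ for every $\delta$ based on $\Pi$.*

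The loss function offers the agent cheap insurance against one value of $j$. At each observation, there are other risks that cannot be insured. These are chosen so that, as judged by the updated set, removing one further risk is not worth the premium. A priori, the uninsurable risks are spread thinly over the members of $\mathcal P$, while the insurable risk is concentrated on one of them. We find the uninsurable risks by an increment argument of the kind used to prove regularity lemmas [Trevisan, Tulsiani, and Vadhan 2009].

The proof uses only the facts that $h_x$ is monotone and that $h_x(\ell+c\mathbf 1)=h_x(\ell)+c$. The theorem therefore also holds if, after the observation, the agent minimizes any other loss-independent criterion with these two properties.

## 6 DISCUSSION

For a set of distributions, revising beliefs separately from choosing actions has a cost. We have determined its worst-case order on finite spaces, both for arbitrary update rules and under several natural restrictions. The upper bounds remain true if the loss depends on the observation as well as on the outcome, since their proofs apply to arbitrary nonnegative functions on $\mathcal X\times\mathcal Y$. The lower bounds do not need such dependence. They also remain true, with the same proofs, if the finite sets that we use are replaced by their convex hulls (apart from the count of members in Proposition 3.3).

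Our results concern the worst $\mathcal P$, and a particular set may have a much smaller price. We do not know how hard it is to compute the best update for a given set, and we have not tried to optimize the constants. The set $\mathcal Y$ in Theorem 5.1 is very large, and the best additive guarantee for given $n$ and $m$ remains open. It would also be interesting to know how quickly the price falls if the update rule is told a few bits about the loss function.

## APPENDIX: PROOFS

### A.1 Upper bounds

**Lemma A.1:** *Fix $\Pi$ and $\mathcal P$. Let $f_x=\kappa_xh_x$ for constants $\kappa_x\ge0$, and let $F$ be a nondecreasing function on $[0,\infty)^{\mathcal X}$. If*
$$\overline E[z]\le F\big((f_x(z_x))_{x\in\mathcal X}\big)\le\rho\,\overline E[z]\qquad\text{for all }z\ge0,$$
*then $\rho(\Pi,\mathcal P)\le\rho$.*

**Proof:** Let $\delta$ be based on $\Pi$ and let $\delta^*$ attain $V(L)$. Then $f_x(L_{\delta(x)})\le f_x(L_{\delta^*(x)})$ for every $x$. Apply the first inequality to $L_\delta$, then the monotonicity of $F$, then the second inequality to $L_{\delta^*}$. ∎

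In all applications we take $\kappa_x=0$ at impossible observations.

**Proof of the upper bound in Theorem 4.2(a), and of Proposition 4.3:** For $z\ge0$,
$$\overline E[z]\le\sum_x\sigma_{\mathcal P[x]}(z_x)\le n\overline E[z].\tag{4}$$
The rule that completes $\mathcal P[x]$ is local. By (1), a multiple $f_x$ of its $h_x$ lies between $\sigma_{\mathcal P[x]}$ and $2\sigma_{\mathcal P[x]}$ on nonnegative vectors. Lemma A.1, with $F$ the sum, gives price at most $2n$.

For Cheng's rule, let $M$ be the largest mass in $\mathcal P[x]$. Each vector $\beta v+(1-\beta)u$ has mass in $[\beta M,M]$, so for $\ell\ge0$,
$$(1-\beta)\sigma_{\mathcal P[x]}(\ell)\le Mh_x(\ell)\le\sigma_{\mathcal P[x]}(\ell)/\beta.$$
Use (4) and Lemma A.1 with $\kappa_x=M/(1-\beta)$. ∎

**Proof of Theorem 3.1(a):** The preceding proof covers $m\ge n$. It remains to show that completing the sets (3) has price at most $2\sqrt{nm}$.

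Let $\Omega$ be the set of pairs that have positive probability under some member of $\mathcal P$, and let $d=|\Omega|\le nm$. The convex hull of the vectors $(\Pr(\omega)^2)_{\omega\in\Omega}$, for $\Pr\in\mathcal P$, is compact and contains a strictly positive vector. So the product of the coordinates has a strictly positive maximizer $w$, which is a finite mixture as in (2). Set $w=0$ off $\Omega$.

For $\Pr\in\mathcal P$, the derivative of $\sum_{\omega\in\Omega}\log\big((1-t)w(\omega)+t\Pr(\omega)^2\big)$ at $t=0$ is nonpositive. That is,
$$\sum_{\omega\in\Omega}\frac{\Pr(\omega)^2}{w(\omega)}\le d.$$
Put $\psi_x(\ell)=\big(\sum_yw(x,y)\ell(y)^2\big)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\overline E[z]\le\sqrt d\,\Big(\sum_x\psi_x(z_x)^2\Big)^{1/2}.\tag{5}$$

For $\ell\ge0$, the Cauchy–Schwarz inequality and its case of equality give
$$\sigma_{D_x}(\ell)^2=\sum_i\pi_i\big({\Pr}_i(x,\cdot)\cdot\ell\big)^2.$$
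A sum of squares of nonnegative numbers is at most the square of their sum. Using this once over $y$ and once over $x$, we get, for $\ell\ge0$ and $z\ge0$,
$$\psi_x(\ell)\le\sigma_{D_x}(\ell),\qquad\sum_x\sigma_{D_x}(z_x)^2\le\sum_i\pi_i\big(E_{\Pr_i}[z]\big)^2\le\overline E[z]^2.\tag{6}$$

If $x$ is possible, then $D_x\neq\{0\}$, because $w>0$ on $\Omega$. By (1), a multiple $f_x$ of $h_x$ lies between $\sigma_{D_x}$ and $2\sigma_{D_x}$. Let $F$ be $\sqrt d$ times the Euclidean norm. By (5) and (6), Lemma A.1 applies with $\rho=2\sqrt d$.

For both rules, every distribution returned at a possible $x$ is a nonnegative combination of members of $\mathcal P[x]$. It is therefore the conditional of a mixture of members of $\mathcal P$. ∎

**Proof of the upper bounds in Theorem 4.2(b)–(d) and Proposition 3.3:** For (b), keep the notation above and define
$$t_i(x)=\Big(\sum_{y:(x,y)\in\Omega}\frac{\Pr_i(x,y)^2}{w(x,y)}\Big)^{1/2},\qquad u_x=\sum_i\pi_it_i(x){\Pr}_i(x,\cdot).$$
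The rule returns $u_x/|u_x|$. Since $\sum_i\pi_it_i(x)^2\le m$, we have $u_x/\sqrt m\in D_x$. For $(x,y)\in\Omega$, we have $t_i(x)\ge\Pr_i(x,y)/\sqrt{w(x,y)}$, and so $u_x(y)\ge\sqrt{w(x,y)}$. Thus, for $\ell\ge0$,
$$\psi_x(\ell)\le u_x\cdot\ell\le\sqrt m\,\sigma_{D_x}(\ell).$$
Lemma A.1, with $f_x(\ell)=u_x\cdot\ell$ and the same $F$, gives price at most $\sqrt{dm}\le m\sqrt n$.

For the remaining bounds, $F$ is the sum. For (c), let $u^{xy}$ be the lexicographically first member of $\mathcal P[x]$ that maximizes coordinate $y$, and return the normalization of $u_x=\sum_yu^{xy}$. This rule is local and precise, and $\overline E[z]\le\sum_xu_x\cdot z_x\le nm\overline E[z]$ for $z\ge0$.

For (d), choose for each pair $(x,y)$ a member of $\mathcal P$ that maximizes its probability, and let $\Pr^*$ be the average of these $nm$ distributions. Then $\Pr\le nm\Pr^*$ for all $\Pr\in\mathcal P$, so $\overline E[z]\le nmE_{\Pr^*}[z]\le nm\overline E[z]$. The uniform mixture of a finite $\mathcal P$ satisfies the same inequalities with $|\mathcal P|$ in place of $nm$. ∎

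### A.2 Lower bounds on the price

Say that $\Pi$ is *$\rho$-good* on $\mathcal P$ if, for every $L$, at least one $\delta$ based on $\Pi$ has $\overline E[L_\delta]\le\rho V(L)$. This is implied by $\rho(\Pi,\mathcal P)\le\rho$. We bound from below the values $\rho\ge1$ for which a rule can be $\rho$-good. (A claimed bound that is less than $1$ needs no proof.)

It suffices to construct examples on subsets $\mathcal X'\subseteq\mathcal X$ and $\mathcal Y'\subseteq\mathcal Y$. To see this, fix a map $\tau:\mathcal Y\to\mathcal Y'$ that is the identity on $\mathcal Y'$. Given $\Pi$, define a rule $\Pi'$ on the smaller spaces by applying $\Pi$ and taking images under $\tau$. Extend each loss function $L'$ by $L(y,a)=L'(\tau(y),a)$. Then $\Pi$ and $\Pi'$ assign the same value to every randomized action, and the minimax losses agree. So $\Pi'$ is $\rho$-good whenever $\Pi$ is. It also inherits each property in Definition 4.1.

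Fix integers $N,k\ge1$ and a number $\rho\ge1$. Let $\mathcal X=\{0,1,\dots,N\}$, and let $\mathcal Y$ be the disjoint union of two *sides* $\mathcal Y_0$ and $\mathcal Y_1$, each of size $k$. Put
$$B=\max(5\rho,Nk),\qquad\eta=\frac1{2000Nk\rho^2},\qquad\gamma=\frac\eta{2B}.$$
For $x\in[N]$, define
$$\mu_x(y)=\begin{cases}\gamma^x&\text{if }y\in\mathcal Y_0,\\ \gamma^{N+1-x}&\text{if }y\in\mathcal Y_1.\end{cases}$$
The sum of all these numbers is at most $4k\gamma<1$. Fix $y^*\in\mathcal Y_1$. For $S\subseteq[N]\times\mathcal Y$, let $\Pr_S$ give probability $\mu_x(y)$ to each $(x,y)\in S$, and the remaining probability to $(0,y^*)$.

Let $\mathcal S$ be a family of sets whose union is $[N]\times\mathcal Y$, and let $\mathcal P_{\mathcal S}=\{\Pr_S:S\in\mathcal S\}$. For nonnegative vectors $(z_x)_{x\in T}$, where $T\subseteq[N]$, take $z_x=0$ outside $T$ and define
$$\|z\|=\max_{S\in\mathcal S}\sum_{(x,y)\in S}z_x(y).$$
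Given $\Pi$, let $g_x(\ell)=h_x(\ell/\mu_x)$, where the division is coordinatewise and $h_x$ refers to $\mathcal P_{\mathcal S}$. The function $g_x$ is monotone, positively homogeneous, and subadditive, and $g_x(\mathbf 1)>0$. It is linear if $\Pi(\mathcal P_{\mathcal S},x)$ is a singleton.

**Lemma A.2:** *Suppose that $\Pi$ is $\rho$-good on $\mathcal P_{\mathcal S}$, and let $\emptyset\ne T\subseteq[N]$. For each $x\in T$, let $c_x$ be the indicator of a nonempty subset of one side, and let $b_x\in[0,Nk]^{\mathcal Y}$ be supported on the other side. If $g_x(b_x)\le g_x(c_x)$ for all $x\in T$, then $\|b\|\le12\rho\|c\|$.*

**Proof:** *Step 1: a loss function that poses one choice at each observation.* Let $T$ and $c$ be any data of the form in the lemma. For $x\in T$, let $b'_x\in[0,B]^{\mathcal Y}$ be supported on the side opposite to $c_x$. We claim that
$$\text{if }g_x(c_x)>2g_x(b'_x+\eta\mathbf 1)\text{ for all }x\in T,\text{ then }\|b'\|\le4\rho\|c\|,\tag{7}$$
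and that the term $\eta\mathbf 1$ can be omitted if $|T|=1$.

Of the two vectors $b'_x$ and $c_x$, let $u_x$ be the one on $\mathcal Y_0$ and $v_x$ the one on $\mathcal Y_1$. Let $u_x=v_x=0$ for $x\in[N]\setminus T$. Take $\mathcal A=\{0,\dots,N\}$ and
$$L(y,a)=\begin{cases}\sum_{1\le x'\le a}u_{x'}(y)/\mu_{x'}(y)&\text{if }y\in\mathcal Y_0,\\[2pt] \sum_{a<x'\le N}v_{x'}(y)/\mu_{x'}(y)&\text{if }y\in\mathcal Y_1.\end{cases}$$
Write $\ell_{x,a}(y)=\mu_x(y)L(y,a)$, so that $h_x(L(\cdot,a))=g_x(\ell_{x,a})$. Keeping only the term $x'=x$, we get
$$\ell_{x,a}\ge u_x\ \text{ if }a\ge x,\qquad\ell_{x,a}\ge v_x\ \text{ if }a<x.\tag{8}$$
If $a\in\{x-1,x\}$, each term with $x'\neq x$ has $x'<x$ when $y\in\mathcal Y_0$ and $x'>x$ when $y\in\mathcal Y_1$. It contributes at most $B\gamma^{|x-x'|}$ to $\ell_{x,a}(y)$. These contributions sum to at most $2B\gamma=\eta$, so
$$\ell_{x,x}\le u_x+\eta\mathbf 1,\qquad\ell_{x,x-1}\le v_x+\eta\mathbf 1.\tag{9}$$
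If $T=\{x\}$, there are no such terms, and (9) holds at $x$ without $\eta\mathbf 1$.

Consider the following decision rule. At $x\in T$, take the action in (9) that corresponds to $c_x$. At $x\in[N]\setminus T$, take action $x$. At $0$, take action $N$, which has loss $0$ at $y^*$. Since $\|c\|\ge1$, this rule shows that
$$V(L)\le\|c\|+2Nk\eta\le2\|c\|.$$

Now let $\delta$ be based on $\Pi$ and let $x\in T$. By (8), the actions fall into two classes, with $\ell_{x,a}\ge c_x$ on the first and $\ell_{x,a}\ge b'_x$ on the second. If $\delta(x)$ gave the first class probability at least $1/2$, its value would be at least $g_x(c_x)/2$. By (9) and the hypothesis of (7), some action has a strictly smaller value. So $\delta(x)$ gives the second class probability greater than $1/2$. Hence $\overline E[L_\delta]\ge\|b'\|/2$ for every $\delta$ based on $\Pi$. Since $\Pi$ is $\rho$-good, (7) follows.

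*Step 2: no outcome is negligible.* Fix $x\in[N]$, and let $y$ and $y'$ be on opposite sides. Take $T=\{x\}$, $b'_x=5\rho e_y$, and $c_x=e_{y'}$. Then $\|b'\|=5\rho$ and $\|c\|=1$, so the hypothesis of (7), without $\eta\mathbf 1$, must fail. That is,
$$g_x(e_{y'})\le10\rho\,g_x(e_y).$$
Applying this at most twice gives $g_x(e_{y'})\le100\rho^2g_x(e_y)$ for any two outcomes. By subadditivity,
$$0<g_x(\mathbf 1)\le200k\rho^2\min_yg_x(e_y).\tag{10}$$

*Step 3.* Return to the vectors $b_x$ and $c_x$ of the lemma, and take $b'=b/3$. By (10) and monotonicity, $g_x(c_x)>0$ and $\eta g_x(\mathbf 1)\le g_x(c_x)/10$. Therefore
$$g_x(b'_x+\eta\mathbf 1)\le\Big(\frac13+\frac1{10}\Big)g_x(c_x)<\frac12g_x(c_x).$$
Now (7) gives $\|b\|/3\le4\rho\|c\|$. ∎

In each proof below, we take $\rho$ to be the claimed bound, suppose that $\Pi$ is $\rho$-good on the set constructed, and derive an inequality for $\rho$. This inequality either contradicts the choice of $\rho$, or holds for every $\rho\geq1$ for which the rule is good on all sets, and so gives the claim.

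**Proof of Theorem 3.1(b) and the lower bound in Proposition 3.3:** Let $s$ and $k$ be positive integers with $s^2k\le n-1$ and $2k\le m$. Take $N=s^2k$, and identify $[N]$ with the triples $x=(x_0,x_1,x_2)\in[s]\times[s]\times[k]$. Let $\mathcal S$ consist of the $2sk$ sets
$$S_{i,y}=\{(x,y):x_j=i\},\qquad i\in[s],\ j\in\{0,1\},\ y\in\mathcal Y_j.\tag{11}$$
These sets partition $[N]\times\mathcal Y$.

For each $x$, find the $\lceil k/2\rceil$-th smallest value of $g_x(e_y)$ on each side, and choose a side on which this value is no larger than on the other. Call an outcome on that side *light* for $x$ if its value is at most that side's threshold. Call an outcome on the other side *heavy* for $x$ if its value is at least the other side's threshold. There are at least $k/2$ outcomes of each kind, and no light value exceeds a heavy one.

There are at least $Nk/2$ pairs $(x,y)$ with $y$ light for $x$. So some $S_{i,y}$, say with $y\in\mathcal Y_j$, contains at least $sk/4$ of them. Let $T$ be the set of observations in these pairs, and put $b_x=e_y$ for $x\in T$. Then $\|b\|\ge sk/4$.

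Divide $T$ into groups according to $x_{1-j}$. Each group has at most $k$ members. Within a group, assign to each $x$ in turn an outcome $y_x$ that is heavy for $x$ and has been assigned at most once before. This is possible, since at most $(k-1)/2$ outcomes have been assigned twice. With $c_x=e_{y_x}$, we have $\|c\|\le2$. Lemma A.2 gives
$$\rho\ge sk/96.\tag{12}$$

For Theorem 3.1(b), take $k=\min(\lfloor m/2\rfloor,n-1)\ge\min(n,m)/3$ and $s=\lfloor\sqrt{(n-1)/k}\rfloor$. Then
$$sk\ge\tfrac12\sqrt{(n-1)k}\ge\tfrac15\sqrt{n\min(n,m)},$$
so (12) gives $\rho\ge\sqrt{n\min(n,m)}/480$, a contradiction.

For Proposition 3.3, the same parameters work if $2sk\le K$. Otherwise use $k'=\min(k,\lfloor K/2\rfloor)$ and $s'=\lfloor K/(2k')\rfloor$. Then $1\le s'\le s$ and $K/4\le s'k'\le K/2$. So the set has at most $K$ members, and (12) gives $\rho\ge K/384$, again a contradiction. ∎

**Proof of the lower bound in Theorem 4.2(b):** Take $k=\lfloor m/2\rfloor\ge m/3$, $s=\lfloor\sqrt{n-1}\rfloor\ge\sqrt n/2$, and $N=s^2$. Identify $[N]$ with the pairs $(x_0,x_1)\in[s]\times[s]$, and define $\mathcal S$ by (11).

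Each $g_x$ is now linear. Choose for each $x$ a side $\mathcal Y_j$ that minimizes $g_x(\mathbf 1_{\mathcal Y_j})$. Call $y\in\mathcal Y_j$ light for $x$ if $g_x(e_y)\le(2/k)g_x(\mathbf 1_{\mathcal Y_j})$. At least $k/2$ outcomes are light for each $x$. So some $S_{i,y}$, say with $y\in\mathcal Y_j$, contains at least $s/4$ light pairs. Let $T$ be the set of their observations.

For $x\in T$, put $b_x=(k/2)e_y$ and $c_x=\mathbf 1_{\mathcal Y_{1-j}}$. Then $g_x(b_x)\le g_x(c_x)$ and $\|b\|\ge sk/8$. The members of $T$ have distinct coordinates $x_{1-j}$, so $\|c\|=1$. Lemma A.2 gives $\rho\ge sk/96\ge m\sqrt n/576$, a contradiction. ∎

**Proof of the lower bounds in Theorem 4.2(a) and (c):** Suppose that the local rule $\Pi$ is $\rho$-good on all sets, for some $\rho\ge1$. Take $N=n-1$, with $k=1$ for (a) and $k=\lfloor m/2\rfloor$ for (c). Let $\mathcal S_0$ consist of the empty set and all singletons in $[N]\times\mathcal Y$, and compute the functions $g_x$ for $\mathcal P_{\mathcal S_0}$.

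For each $x\in[N]$, choose a side that minimizes $g_x(\mathbf 1_{\mathcal Y_j})$, and let $y_x$ minimize $g_x(e_y)$ on that side. Let $b_x=ke_{y_x}$, and let $c_x$ be the indicator of the other side. Then $g_x(b_x)\le g_x(c_x)$. This is immediate if $k=1$, and follows from linearity if $\Pi$ is precise.

Form $\mathcal S$ by adding the set $\{(x,y_x):x\in[N]\}$ to $\mathcal S_0$. For $x\in[N]$, both families give the slice $\{0\}\cup\{\mu_x(y)e_y:y\in\mathcal Y\}$. By locality, the functions $g_x$ are unchanged. For $\mathcal S$, we have $\|b\|=Nk$ and $\|c\|=1$, so Lemma A.2 gives $\rho\ge Nk/12$. This is at least $n/24$ in case (a) and at least $nm/72$ in case (c). ∎

**Proof of the lower bound in Theorem 4.2(d):** Suppose that the single-prior rule $\Pi$ is $\rho$-good on all sets, for some $\rho\ge1$. Take $N=n-1$ and $k=\lfloor m/2\rfloor$. Let $\mathcal S$ consist of the $Nk$ sets
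$$([N]\times\mathcal Y_0)\cup\{(x,y)\},\qquad x\in[N],\ y\in\mathcal Y_1.$$
The rule conditions a mixture $\Pr^*$ of the corresponding distributions. One of them, say the one indexed by $(x,y)$, has weight $\lambda\le1/(Nk)$. For any $y'\in\mathcal Y_0$,
$$g_x(e_y)=\frac{\lambda}{\Pr^*(X=x)},\qquad g_x(e_{y'})=\frac1{\Pr^*(X=x)}.$$
Lemma A.2, with $T=\{x\}$, $b_x=Nk\,e_y$, and $c_x=e_{y'}$, gives $\rho\ge Nk/12\ge nm/72$. ∎

**Proof of Proposition 4.4:** Use the set $\mathcal P_\epsilon$ and the loss function of Example 2.2. Give any further observations and outcomes probability $0$, and give the further outcomes loss $0$. Let $x\in\{0,1\}$ and $\mathcal R=\Pi(\mathcal P_\epsilon,x)$. Both $\Pr_0$ and $\Pr_1$ give $X\in\mathcal X_{\mathcal R}$ positive probability, so calibration forces $\mathcal R$ to contain the point masses at $0$ and $1$. The unique minimax action is then the fair coin, and $\rho(\Pi,\mathcal P_\epsilon)\ge1/(2\epsilon)$. Let $\epsilon\to0$. ∎

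### A.3 Bounded losses

**Proof of Theorem 5.1:** Choose an integer $r\ge\max(3,3/\epsilon)$, and put $s=r^2$ and $n=r^3$. Let $\Lambda$ be the finite set of nonnegative vectors on $[n]$ whose entries are multiples of $1/s$ and sum to at most $1$. Each has at most $s$ nonzero entries. Take $k=sn|\Lambda|$, and call $C_j=[n]\times\{j\}$ the $j$th *column* of $\mathcal Y$.

For $G\subseteq\mathcal Y$ and $\lambda\in[0,1]^n$, define
$$f_{G,\lambda}(i,j)=\begin{cases}1&\text{if }(i,j)\in G,\\1-\lambda(i)&\text{otherwise.}\end{cases}$$
This function takes values in $[0,1]$. It is nondecreasing in $G$, and affine and nonincreasing in $\lambda$.

Fix $\Pi$. Start with $G=\emptyset$ and examine the columns in order. At column $j$, check whether there are $x\in\mathcal X$ and $\lambda\in\Lambda$ with
$$h_x(f_{G\cup C_j,\lambda})>h_x(f_{G,\lambda})+1/s.\tag{13}$$
If there are none, stop. Otherwise, choose such a pair, add to $G$ the outcomes $(i,j)$ with $\lambda(i)>0$, and go on to the next column.

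After such an addition, the new $f_{G,\lambda}$ equals the old $f_{G\cup C_j,\lambda}$. So the quantity
$$\sum_{x\in\mathcal X}\sum_{\lambda\in\Lambda}h_x(f_{G,\lambda})$$
increases by more than $1/s$, since none of its terms decreases. It always lies in $[0,n|\Lambda|]$, so there cannot be $k$ additions. The process therefore stops at some column $j$. At that point, $G$ has at most $s$ members in each column. Let $H=G\cup C_j$.

Given $\lambda\in\Delta([n])$, round its entries down to multiples of $1/s$ to get $\lambda'\in\Lambda$. Then $f_{H,\lambda}\le f_{H,\lambda'}$ and $f_{G,\lambda'}\le f_{G,\lambda}+\mathbf 1/s$. Since (13) fails for $\lambda'$,
$$h_x(f_{H,\lambda})\le h_x(f_{G,\lambda})+2/s\qquad\text{for all }x\text{ and all }\lambda\in\Delta([n]).\tag{14}$$

For each $i\in[n]$, introduce an uninsured action $a_i$ and an insured action $a_i'$, with
$$L(\cdot,a_i)=f_{H,e_i},\qquad L(\cdot,a'_i)=f_{G,e_i}+\mathbf 1/r.$$
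Under any member of $\mathcal U_{n,k}$, the decision rule $x\mapsto a'_x$ has expected loss at most $s/n+1/r$. Thus $V(L)\le2/r$.

Let $\delta$ be based on $\Pi$. Fix $x$ and write $\alpha=\delta(x)$. Put $\lambda(i)=\alpha(a_i)+\alpha(a'_i)$ and $\theta=\sum_i\alpha(a'_i)$. Since $G\subseteq H$, we have $L_\alpha\ge f_{G,\lambda}+(\theta/r)\mathbf 1$. The randomized action that takes each $a_i$ with probability $\lambda(i)$ has loss vector $f_{H,\lambda}$. By the optimality of $\alpha$ and (14),
$$h_x(f_{G,\lambda})+\theta/r\le h_x(L_\alpha)\le h_x(f_{H,\lambda})\le h_x(f_{G,\lambda})+2/s.$$
Hence $\theta\le2/r$. Every uninsured action has loss $1$ throughout $C_j$, so $E_{\Pr_j}[L_\delta]\ge1-2/r$.

Finally, divide $L$ by $1+1/r$. This changes no decision and puts the losses in $[0,1]$. The minimax loss is now at most $2/(r+1)\le\epsilon$, and every $\delta$ based on $\Pi$ has worst-case expected loss at least $1-3/(r+1)\ge1-\epsilon$. ∎

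## References

Cheng, X. (2022). Relative maximum likelihood updating of ambiguous beliefs. *Journal of Mathematical Economics 99*. arXiv:1911.02678.

Epstein, L. G. and M. Schneider (2003). Recursive multiple-priors. *Journal of Economic Theory 113*, 1–31.

Gilboa, I. and D. Schmeidler (1993). Updating ambiguous beliefs. *Journal of Economic Theory 59*, 33–49.

Goemans, M. X., N. J. A. Harvey, S. Iwata, and V. Mirrokni (2009). Approximating submodular functions everywhere. In *Proceedings SODA '09*.

Gopalan, P., A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder (2022). Omnipredictors. In *Proceedings ITCS '22*. arXiv:2109.05389.

Grünwald, P. D. and J. Y. Halpern (2008). A game-theoretic analysis of updating sets of probabilities. In *Proceedings UAI '08*. arXiv:1407.7190.

Grünwald, P. D. and J. Y. Halpern (2011). Making decisions using sets of probabilities: Updating, time consistency, and calibration. *Journal of Artificial Intelligence Research 42*, 393–426.

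Halpern, J. Y. and S. Leung (2012). Weighted sets of probabilities and minimax weighted expected regret: New approaches for representing uncertainty and making decisions. In *Proceedings UAI '12*. arXiv:1210.4853.

Hanany, E. and P. Klibanoff (2007). Updating preferences with multiple priors. *Theoretical Economics 2*, 261–298.

Iancu, D. A., M. Petrik, and D. Subramanian (2015). Tight approximations of dynamic risk measures. *Mathematics of Operations Research 40*. arXiv:1106.6102.

Jia, L., G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram (2005). Universal approximations for TSP, Steiner tree, and set cover. In *Proceedings STOC '05*.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. Interscience.

Kiefer, J. and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics 12*, 363–366.

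Lim, C. and Y. Park (2026). Dynamically consistent statistical decisions. arXiv:2607.10519.

Trevisan, L., M. Tulsiani, and S. Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings CCC '09*.

van Ommen, T., W. M. Koolen, T. E. Feenstra, and P. D. Grünwald (2016). Robust probability updating. *International Journal of Approximate Reasoning 74*, 30–57.

Walley, P. (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.
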